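\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\hspace{0.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Memoryless Federated Learning over Noisy Channels: Exact SNR Scaling Laws and Hybrid Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

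\begin{abstract}
Must the signal-to-noise ratio (SNR) grow quadratically in the round index $t$ when federated learning (FL) passes its model back and forth over noisy links? What is lost if it grows more slowly? Wei and Shen proved that SNR of order $t^2$ on both links preserves the $\mathcal O(1/T)$ rate of \textsc{FedAvg} with direct model transmission, a scheme in which no node stores anything between rounds. We keep this memoryless architecture and its bandwidth, and show that for a $d$-dimensional model SNR $t^a$ suffices for every $a>1+5/d$, under arbitrary zero-mean noise of finite variance. For Gaussian channels we find the minimax error exponent over all memoryless protocols for every $a>0$. It equals $\min\{a,(d+2+ad)/(2d+3),1\}$, so the threshold for the $\mathcal O(1/T)$ rate is $a=1+1/d$. Above the threshold and with full participation we also find the exact leading constant, which is a staircase in $a$. For $1+b/d<a<1+(b+1)/d$ with $b\in\{1,\dots,d\}$, the minimax error is asymptotically $d/b$ times that of noise-free communication. Quadratic growth is thus the threshold for the noise-free \emph{constant}, while for large models nearly linear growth gives the noise-free \emph{rate}.
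\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, a server and a group of clients train a model by repeatedly exchanging it. Over analog links every exchange adds noise. The noise is most harmful when the exchanged signal is the only copy of the model. This happens when clients keep no state, as is common under random participation, and the server deletes each aggregate after broadcasting it, for example for privacy. We call such a system \emph{memoryless}.

Wei and Shen \cite{weishen} analyzed \textsc{FedAvg} with direct model transmission, which is memoryless. Their main theorem gives mean squared error $\mathcal O(1/T)$ for smooth, strongly convex losses if the uplink and downlink SNRs grow as $t^2$. The total energy is then of order $T^3$. For \textsc{FedAvg} the exponent $2$ cannot be lowered by tuning the learning rate (Remark~\ref{rem:fedavg}). To our knowledge, no smaller exponent has been published for any memoryless scheme.

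A counting heuristic shows why one should be possible. To \emph{hold} a coordinate at accuracy $t^{-1/2}$ takes about $t^{1/2}$ distinguishable levels. To \emph{improve} it by steps of size $1/t$ takes about $t$ levels. \textsc{FedAvg} pays the higher price for all $d$ coordinates. If only $b$ of them are improved at a time, $t^{(d+b)/2}$ signals suffice, and $d$ channel uses provide that many at SNR $t^{1+b/d}$. We turn this count into a protocol, and prove that over Gaussian channels no memoryless protocol does better.

Our contributions are as follows.
\begin{itemize}
\item \emph{A smaller SNR exponent.} Under the noise model of \cite{weishen}, which specifies only a mean and a variance, every exponent $a>1+5/d$ gives the $\mathcal O(1/T)$ rate, with non-IID data and full or partial participation. For Gaussian noise, $a>1+1/d$ suffices.
\item \emph{The exact constant.} For Gaussian channels and full participation, the minimax error is asymptotically $d/b$ times its noise-free value when $1+b/d<a<1+(b+1)/d$. The converse allows arbitrary nonlinear, randomized and time-varying processing, and any allocation of energy over rounds.
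\item \emph{The exact rate at lower SNR.} For Gaussian channels we determine the minimax error exponent for every $a\le1+1/d$. It is strictly larger than that of \textsc{FedAvg}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:conv} states the theorems, Section~\ref{sec:design} describes the protocols, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

\section{Related Works}\label{sec:related}
\mypara{FL over noisy links.} The closest work is \cite[Theorems 1 and 2]{weishen}. Other results lower the SNR requirement by using memory. With differential uploads, for which the server keeps the model, a constant uplink SNR suffices \cite[Theorem 3]{weishen}. In that architecture, Upadhyay and Hashemi \cite{upadhyay} obtain the rate $T^{-1/2}$ for non-convex losses with downlink and uplink noise powers of order $t^{-1}$ and $t^{-1/2}$. Zhang and Mou \cite{zhangmou} allow non-decaying noise on both links. Their server and workers all store the model, and an error-free side channel carries scale factors and synchronization. Amiri et al.\ \cite{amiri} study a noisy downlink, and Jha et al.\ \cite{jha} give fundamental limits for a Gaussian uplink. These results do not cover a memoryless system with two noisy links.

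\mypara{Inference with limited memory.} Polyanskiy and Wu \cite{polywu} show how information decays along a chain of power-limited Gaussian relays. Our system is such a chain, with fresh data entering at each stage. It also resembles a finite-state estimator with a free clock; see the survey \cite{berg} and the recent state--sample tradeoffs for streaming mean estimation in \cite{wuwangdeng}. Braverman, Garg and Woodruff \cite{bgw} proved that detecting bias $n^{-1/2}$ in $n$ coin flips requires polynomially many states. Braverman, Garg and Zamir \cite{bgz} located the transition to polynomially many states at bias $n^{-1/3}$. As in \cite{bgz}, our converses follow the conditional expectation of the final output from state to state. The cube root in Appendix~\ref{app:3} and the time sharing in Section~\ref{sec:design2} are counterparts of their lower and upper bounds. A slowdown of order $d/r$ is known when gradients are compressed to $r$ bits \cite{acharya}. Our factor $d/b$ has a different cause, since our links carry order $d\log t$ bits per round.

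\mypara{Design and proof tools.} The protocols combine random block updates \cite{nesterov}, growing batches \cite{friedlander} and hybrid digital--analog coding \cite{mittal}, which was applied to FL in \cite{airnet}. A digital scale with an analog mantissa is used in \cite{zhangmou}. The converses use the simulation of Gaussian noise by randomized quantization \cite{wilson,hegazy} and an integration by parts of van Trees type \cite{gill}. Lemma~\ref{lem:occ} adapts the Legendre-transform argument for Krylov's parabolic maximum principle \cite{krylov,kuo} to martingales with jumps. We prove the versions that we need.

\section{System Model for Learning and Memoryless Communication}\label{sec:model}
\subsection{FL Problem Formulation}
Client $k\in[N]$ has a loss $F_k:\R^d\to\R$. The aim is to find the minimizer $w^*$ of $F=\frac1N\sum_kF_k$. A client accesses its data through a stochastic gradient oracle, which answers a query $w$ with $\nabla F_k(w,\xi)$ for a fresh independent sample $\xi$. We choose units so that $w^*\in\cW=[-1,1]^d$. This plays the role of the weight normalization in \cite{weishen}, whose gradient bound also bounds $\norm{w^*}$.

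\subsection{Memoryless FL over Noisy Channels}
All nodes know the round index $t$ and a public random seed that is independent of the data, and they may use fresh private randomness. The seed includes independent, uniformly random sets $\cS_t\subseteq[N]$ of $K$ participants. Starting from $y_0=0$, round $t$ of a \emph{memoryless protocol} has four steps.

\mypara{(1) Downlink.} The server broadcasts $x_t\in\R^d$, computed from $y_{t-1}$, and erases both. Client $k\in\cS_t$ receives $x_t+e_t^k$.

\mypara{(2) Local computation.} The client makes $E$ oracle calls, at points that may depend on its received signal and on the earlier answers in this round.

\mypara{(3) Uplink.} The client transmits $x_t^k\in\R^d$ and erases what it saw in this round.

\mypara{(4) Aggregation.} The server obtains $y_t=\frac1K\sum_{k\in\cS_t}(x_t^k+n_t^k)$. The global model $w_t$ is computed from $y_t$.

\smallskip
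All coordinates of the noise vectors $e_t^k,n_t^k$ are independent of each other and of the other sources of randomness. They have mean zero, variance at most $1$, and $L^q$ norm at most $\nu$, for some $q\ge2$. The choice $q=2$, $\nu=1$ adds no restriction and is the noise model of \cite{weishen}. The channels are \emph{Gaussian} if all coordinates are $\mathcal N(0,1)$, and then every $q$ is available. The SNR constraints, required on every problem instance, are
\begin{equation}\label{eq:power}
\E\norm{x_t}^2\le dP_t^{\rm D},\qquad \frac1K\,\E\sum_{k\in\cS_t}\norm{x_t^k}^2\le dP_t^{\rm U}.
\end{equation}
\textsc{FedAvg} with direct model transmission is the memoryless protocol in which each signal is an amplified model and step (2) is local stochastic gradient descent.

\section{Convergence Analysis of Memoryless FL}\label{sec:conv}
\subsection{Convergence under General Noise}
\begin{assumption}\label{as}
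Let $0<\mu<L$ and $\delta,H>0$.
\begin{enumerate}
\item Each $F_k$ is $L$-smooth and $\mu$-strongly convex.
\item The oracle is unbiased and $\E\norm{\nabla F_k(w,\xi)-\nabla F_k(w)}^2\le\delta_k^2$, where $\frac1N\sum_k\delta_k^2\le\delta^2$.
\item $w^*\in\cW$, and $\E\norm{\nabla F_k(w,\xi)}^2\le H^2$ for $w\in\cW$.
\end{enumerate}
\end{assumption}
These are the conditions of \cite{weishen} with the gradient bound restricted to $\cW$; on all of $\R^d$ it would contradict strong convexity. Put
\[
\sigma_g^2=\frac{\delta^2}{KE}+\frac{(N-K)H^2}{K(N-1)},
\]
where the second term is zero if $K=N$.

\begin{theorem}\label{thm:1}
Let $b\in[d]$ and $a>1+(b+8/q)/d$. Suppose that $P_t^{\rm D},P_t^{\rm U}\ge c_0t^a$ for some $c_0>0$. There are a memoryless protocol and constants $C,\epsilon>0$ such that, for every instance satisfying Assumption~\ref{as}, every admissible noise distribution and every $T\ge1$,
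\begin{equation}\label{eq:main}
\E\norm{w_T-w^*}^2\le\frac db\cdot\frac{\sigma_g^2}{\mu^2T}+\frac C{T^{1+\epsilon}}.
\end{equation}
For Gaussian channels the condition $a>1+b/d$ suffices.
\end{theorem}

The proof is in Appendix~\ref{app:1}. The protocol does not use $T$, and it satisfies \eqref{eq:power} for every realization.

\begin{remark}
With $b=1$ and $q=2$, the theorem lowers the exponent $2$ of \cite{weishen} for all $d\ge6$. For Gaussian noise it does so for all $d\ge2$. The leading constant need not grow with $d$. For $K=N$ and $b=\lceil d/4\rceil$, any $a>5/4+5/d$ gives a leading constant at most $4\delta^2/(\mu^2NE)$. The constant in \cite[Theorem 1]{weishen} contains $4\delta^2/(\mu^2N)$ and further terms for heterogeneity, client drift and channel noise.
\end{remark}

\subsection{The Exact Constant over Gaussian Channels}
For Gaussian channels define
\[
\cR_T=\inf\,\sup\,\E\norm{w_T-w^*}^2.
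\]
The infimum is over memoryless protocols that satisfy \eqref{eq:power}, which may depend on $T$. The supremum is over losses and oracles that satisfy Assumption~\ref{as}. In the next two theorems we take $H^2\ge\delta^2+4dL^2$, so that the gradient bound admits all instances with identical clients.

\begin{theorem}\label{thm:2}
Let $b\in\{0,\dots,d\}$. If $b<d$, suppose that $\sum_{t\le T}P_t=o(T^{2+(b+1)/d})$ on at least one of the two links. Then
\begin{equation}\label{eq:conv}
\liminf_{T\to\infty}T\cR_T\ge\frac db\cdot\frac{\delta^2}{\mu^2KE},
\end{equation}
where the right side is infinite for $b=0$. Consequently, if $K=N$, $P_t^{\rm D}=t^{a_{\rm D}}$, $P_t^{\rm U}=t^{a_{\rm U}}$ and $a=\min\{a_{\rm D},a_{\rm U}\}$, then
\begin{equation}\label{eq:stairs}
\lim_{T\to\infty}\frac{\mu^2NE}{\delta^2}\,T\cR_T=
\begin{cases}
\infty,& a<1+1/d,\\
d/b,& 1+b/d<a<1+(b+1)/d,\quad 1\le b<d,\\
1,& a>2.
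\end{cases}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:2}.

\begin{remark}
The value $1$ in \eqref{eq:stairs} is the statistical limit for $NET$ oracle calls, and no amount of power improves it. The case $b=d-1$ shows that this limit cannot be reached with energy $o(T^3)$ on either link. The case $b=0$ shows that the $\mathcal O(1/T)$ rate cannot be reached with energy $o(T^{2+1/d})$.
\end{remark}

\subsection{The Exact Rate below the Threshold}
\begin{theorem}\label{thm:3}
Let $K\le N$, $P_t^{\rm D}=t^{a_{\rm D}}$ and $P_t^{\rm U}=t^{a_{\rm U}}$, with $a=\min\{a_{\rm D},a_{\rm U}\}\in(0,1+1/d]$. Then, for some $c>0$,
\[
c\,T^{-\rho(a)}\le\cR_T\le T^{-\rho(a)+o(1)},\qquad \rho(a)=\min\Big\{a,\ \frac{d+2+ad}{2d+3}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:3}. For $a\le(d+2)/(d+3)$ we have $\rho(a)=a$. In this range the whole learning process has the error exponent of a single transmission of a known model at SNR $T^a$.

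\begin{remark}\label{rem:fedavg}
\textsc{FedAvg} is suboptimal for every $0<a<2$. Take $F_k=\frac\mu2\norm{w-w^*}^2$, additive isotropic oracle noise, effective uplink noise variance $t^{-a}$, and any deterministic learning rates. Let $v$ be the variance of one coordinate of the averaged model, and put $v_\circ=\delta^2/(dK\mu^2)$. A local step maps $v$ to $(1-\eta\mu)^2v+\eta^2\mu^2v_\circ\ge v/(1+v/v_\circ)$. Hence, for $t\le T$ and $\sigma^2=1/(KT^a)$,
\[
v_t\ge\frac{v_{t-1}}{1+Ev_{t-1}/v_\circ}+\sigma^2 .
\]
The right side increases with $v_{t-1}$, and is at least $v_{t-1}+\sigma^2/2$ when $v_{t-1}\le v_*=\sigma\sqrt{v_\circ/(2E)}$. So $v_T\ge\min\{T\sigma^2/2,v_*\}=\Omega(T^{-a/2})$, whereas the optimal exponent $\min\{\rho(a),1\}$ exceeds $a/2$.
\end{remark}

\section{Communication Designs for Memoryless FL}\label{sec:design}
Fix $b\in[d]$, an even integer $p\ge2$ and an integer $s\ge0$. Rounds are grouped into epochs. Epoch $i$ has $m_i=i^s$ slots of $n_i=i^p$ rounds each. Set
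\[
A_i=i^{p/2+4},\quad \theta_i=i^{p/2+2},\quad \alpha_i=\frac{d(p+1)}{b\mu i},\quad V_i=3(1+\nu)^d\big((K+1)i^{2p+s+3}\big)^{1/q},
\]
and let $\Lambda_i=\cW\cap A_i^{-1}\mathbb Z^d$. The seed supplies an independent, uniformly random block $B_i\subseteq[d]$ of size $b$. We drop the index $i$ within an epoch, and write $[x]_\theta$ for coordinatewise clipping to $[-\theta,\theta]$. Before some epoch $i_0$ all nodes are silent and the model is $0$.

\subsection{Design I: Digital Anchor and Analog Accumulator}\label{sec:design1}
Here $s=0$. The circulating signal carries an \emph{anchor} $w\in\Lambda_i$, which is fixed during the epoch, and an \emph{accumulator} $z\in[-n\theta,n\theta]^b$, which starts at $0$. Let $\ell\ge0$ be the least integer with $\norm z_\infty\le2^\ell\theta$, and let $\lambda=2^\ell\theta/A$. We call $(w,\ell)$ an \emph{active label}.

\mypara{Codebook.} For $A'\ge0$ define
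\[
\cC_V=\Big\{x\in\R^d:\prod_{l=1}^d(1+|x_l|)\le V\Big\},\qquad \cU(A')=\big([-A',A']^b\times\{0\}^{d-b}\big)+\cC_V .
\]
The set $\cC_V$ has small volume but contains large spikes in single coordinates, which suits heavy-tailed noise. Each active label has a codeword $\mathsf c\in\R^d$, chosen by Lemma~\ref{lem:pack} so that the regions $\mathsf c+\cU(3A)$ are disjoint. A receiver finds the region that contains its signal, subtracts the codeword, and takes the first $b$ coordinates as the \emph{analog part}. If there is no such region, it uses a fixed label and analog part $0$.

\mypara{One round.}
\begin{enumerate}
\item The server broadcasts $\mathsf c(w,\ell)+(z/\lambda,0)$.
\item Client $k$ decodes the label and an analog part $\hat z^k$. It averages $E$ oracle answers at $w$ to obtain $g^k$.
\item It transmits $\mathsf c(w,\ell)+\big([\hat z^k]_{2A}+([g^k]_\theta)_B/\lambda,\,0\big)$. The analog entries are at most $3A$ in magnitude.
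\item The server decodes the label and an analog part $\hat z$ from $y_t$. It sets $w_t=w$ and $z=[\lambda\hat z]_{n\theta}$.
\end{enumerate}
After $n$ such rounds, the server subtracts $\alpha z/n$ from the coordinates $B$ of $w$, projects onto $\cW$, and rounds to a nearest point of $\Lambda_{i+1}$. This is the new anchor. Every node uses only its latest received signal, so the protocol is memoryless.

\subsection{Design II: Time Sharing at Lower SNR}\label{sec:design2}
Here $b=1$ and $s\ge1$. The seed supplies an independent uniform shift $U_i\in\{0,\dots,m-1\}$, and anchor $w$ is assigned to slot $(Aw_{[1]}+U_i)\bmod m$, where $w_{[1]}$ is its first coordinate. The $n$ rounds of Design I are run in that slot only. Before it, the system circulates the \emph{idle label} $(\text{wait},w)$. After it, the system circulates the idle label $(\text{done},w')$, where $w'\in\Lambda_{i+1}$ is the new anchor. A client that decodes an idle label returns its codeword. The model $w_t$ is always the anchor in the label decoded by the server. The anchor held at the end of the epoch, rounded to $\Lambda_{i+1}$ if necessary, starts the next epoch.

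The codebook of a slot contains all idle labels, with regions $\mathsf c+\cU(0)$, but only those active labels whose anchor is assigned to the slot. Active codewords are therefore fewer, and they are used with probability about $1/m$. Both effects lower the average power.

\section{Conclusion}\label{sec:concl}
For memoryless FL over Gaussian channels, the SNR exponent needed for the noise-free rate is $1+1/d$, and the exponent needed for the noise-free constant is $2$. Between them the constant falls in explicit steps, and below them the error exponent is $\rho(a)$.

Some questions remain open. We do not determine the constant at the jump points $a=1+b/d$. If only the noise variance is known, our bounds on the threshold are $1+1/d$ and $1+5/d$. The results are asymptotic in $T$ for fixed $d$: the start-up time and the constant $C$ in \eqref{eq:main} are not optimized, and we give no efficient decoder for the codebooks.

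\appendices
\section{Proof of Theorem~\ref{thm:1}}\label{app:1}
\subsection{Preliminaries}
Throughout the appendices, $c$ and $C$ are positive constants that may depend on the model and design parameters, but not on the instance or on $i,t,T$. Let $w^{(i)}$ be the anchor at the start of epoch $i$, and let $D_i=\E\norm{w^{(i)}-w^*}^2\le4d$. An epoch is \emph{good} if, in each of its rounds, the $K$ downlink noise vectors and the averaged uplink noise vector lie in $\cC_V$. In a good epoch all labels are decoded correctly. The following lemmas apply to both designs.

\subsection{Lemmas and proofs}
\begin{lemma}\label{lem:pack}
For $V\ge3$, $A'\ge0$ and an integer $M\ge1$, there are $M$ points in $[-Q,Q]^d$ whose translates of $\cU(A')$ are disjoint, where $Q=C_d\big(MV^2(1+A')^b\big)^{1/d}\ln V$. Moreover, epoch $i$ is good with probability at least $1-i^{-p-3}$.
\end{lemma}
\begin{proof}
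Since $1+|x-y|\le(1+|x|)(1+|y|)$, every $x\in\cU(A')-\cU(A')$ satisfies
\[
\Pi(x):=\prod_{l\le b}\big(1+(|x_l|-2A')_+\big)\prod_{l>b}(1+|x_l|)\le V^2 .
\]
The volume of this difference set is therefore at most
\[
\int_{\R^d}\big(V^2/\Pi(x)\big)^{1+1/\ln V}dx=e^2V^2(4A'+2\ln V)^b(2\ln V)^{d-b}.
\]
Choose the points one at a time. Each excludes one translate of the difference set, and $M$ translates cannot cover the cube if $C_d$ is large.

By Minkowski's inequality, the averaged uplink noise also has independent coordinates of $L^q$ norm at most $\nu$. So each of the $(K+1)i^{p+s}$ noise vectors $x$ has $\E\prod_l(1+|x_l|)^q\le(1+\nu)^{qd}$. Markov's inequality and a union bound give the second claim.
\end{proof}

\begin{lemma}\label{lem:epoch}
Let $\kappa=d\sigma_g^2/(b\mu^2)$. Then $D_i\le\kappa(p+1)i^{-p-1}+Ci^{-p-2}$.
\end{lemma}
\begin{proof}
Let $i\ge i_0$, condition on $w^{(i)}=w$, and put $X=\norm{w-w^*}^2$. We analyze the ideal epoch in which every receiver is told the transmitted label. It agrees with the real epoch when that is good, so the replacement changes $D_{i+1}$ by at most $4di^{-p-3}$.

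\emph{Gradients.} In the $j$th active round let $\gamma_j=\frac1K\sum_k[g^k]_\theta\in\R^d$. These vectors are IID and independent of $B$. Their mean is $\nabla F(w)+\zeta$, where
\[
\norm\zeta\le\max_k\E(\norm{g^k}-\theta)_+\le H^2/\theta .
\]
Clipping is $1$-Lipschitz, so it does not increase variance. Together with the variance formula for sampling without replacement, this gives $\E\norm{\gamma_j-\E\gamma_j}^2\le\sigma_g^2$. Let $Z_j=\sum_{j'\le j}(\gamma_{j'})_B$. For $j\le n$,
\begin{equation}\label{eq:Z}
\norm{Z_j}_\infty\le n\theta,\qquad \E\norm{Z_j}^2\le Cn^2(X+i^{-p}).
\end{equation}

\emph{Channel errors.} The accumulator obeys $z_{j+1}=[z_j+(\gamma_{j+1})_B+\lambda\chi]_{n\theta}$, where
\[
\chi=\frac1K\sum_k\big([z_j/\lambda+e^k]_{2A}-z_j/\lambda+n^k\big)
\]
and the noise vectors are restricted to their first $b$ coordinates. Recall that $\norm{z_j/\lambda}_\infty\le A$. Given the past, each coordinate of $\chi$ thus has second moment at most $4$, and mean at most $\max_{k,l}\E(|e^k_l|-A)_+\le1/A$ in magnitude. Let $\varepsilon_j=z_j-Z_j$. As $Z_{j+1}$ lies in the clipping box, $\norm{\varepsilon_{j+1}}\le\norm{\varepsilon_j+\lambda\chi}$. Hence
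\[
\E[\norm{\varepsilon_{j+1}}^2\mid\text{past}]\le(1+A^{-2})\norm{\varepsilon_j}^2+5b\lambda^2 .
\]
The minimality of $\ell$ gives $\lambda\le\max\{\theta,2\norm{z_j}\}/A$, so $\lambda^2\le i^{-4}+8(\norm{Z_j}^2+\norm{\varepsilon_j}^2)/A^2$. We iterate from $\varepsilon_0=0$, using $n/A^2=i^{-8}\le1$ and \eqref{eq:Z}, and obtain
\begin{equation}\label{eq:eps}
\frac{\E\norm{\varepsilon_n}^2}{n^2}\le\frac Cn\Big(i^{-4}+\max_j\frac{\E\norm{Z_j}^2}{A^2}\Big)\le C(i^{-p-4}+i^{-8}X).
\end{equation}

\emph{Descent.} Let $g=\frac1n\sum_j\gamma_j-\zeta$ and $\tilde w=w-\alpha I_Bg$, where $I_B$ is the coordinate projection onto $B$. Then $\E g=\nabla F(w)$, and $\E I_B=(b/d)I$ independently of $g$. By strong convexity and smoothness,
\[
\E\norm{\tilde w-w^*}^2\le X-2\alpha\tfrac bd\mu X+\alpha^2\tfrac bd\big(L^2X+\sigma_g^2/n\big).
\]
Projection onto $\cW$ does not increase the distance to $w^*$. The new anchor is therefore within $\norm{\tilde w-w^*}+Y$ of $w^*$, where $Y=\alpha\norm\zeta+\alpha\norm{\varepsilon_n}/n+\sqrt d/A$. By \eqref{eq:eps}, $(1+i^2)\E Y^2\le C(i^{-p-4}+i^{-8}X)$. We apply $(x+y)^2\le(1+i^{-2})x^2+(1+i^2)y^2$, average over $w$, and return to the real epoch:
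\begin{equation}\label{eq:rec}
D_{i+1}\le\Big(1-\frac{2(p+1)}i+\frac{C_1}{i^2}\Big)D_i+\frac{\kappa(p+1)^2}{i^{p+2}}+\frac{C_1}{i^{p+3}}
\end{equation}
for some constant $C_1$.

Let $\bar D_i=\kappa(p+1)i^{-p-1}+C_2i^{-p-2}$. Since $(i+1)^{-x}\ge i^{-x}(1-x/i)$ for $x>0$, the number $\bar D_{i+1}$ exceeds the right side of \eqref{eq:rec}, evaluated at $\bar D_i$, by at least
\[
i^{-p-3}\big(C_2(p-C_1/i)-C_1\kappa(p+1)-C_1\big).
\]
Fix an integer $i_1\ge\max\{i_0,2(p+1),C_1\}$. Choose $C_2$ so that this expression is nonnegative for $i\ge i_1$ and $\bar D_i\ge4d$ for $i\le i_1$. Induction gives $D_i\le\bar D_i$.
\end{proof}

\subsection{Proof of Theorem}
Use Design I. Epoch $i$ has at most $(2A+1)^d(2+\log_2n)$ labels. Every transmitted coordinate is at most $Q+3A$ in magnitude, and Lemma~\ref{lem:pack} gives
\[
(Q+3A)^2\le C\,i^{(p+8)(1+b/d)+4(2p+3)/(qd)+1},
\]
where the last factor $i$ absorbs the logarithms. Rounds of epoch $i$ satisfy $t\ge ci^{p+1}$. The exponent above, divided by $p+1$, tends to $1+(b+8/q)/d<a$ as $p\to\infty$. We can thus choose $p$, and then $i_0$, so that \eqref{eq:power} always holds.

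If round $T$ lies in a good epoch $i\ge i_0$, then $w_T=w^{(i)}$. Hence $\E\norm{w_T-w^*}^2\le D_i+4di^{-p-3}$. Also $T\le(i+1)^{p+1}/(p+1)$, so $(p+1)i^{-p-1}\le(1+C/i)/T$. Lemma~\ref{lem:epoch} now gives \eqref{eq:main} with $\epsilon=1/(p+1)$; the silent rounds are absorbed in $C$. For Gaussian noise, take $q$ large. \hfill$\square$

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}
\subsection{Preliminaries}\label{app:prelim}
Fix $T$ and a protocol whose worst-case error is at most $\cR>0$. Choose one link, and let $P\ge1$ be an upper bound on $\frac1T\sum_{t\le T}P_t$ for that link.

\mypara{A Markov chain.} For $0\le t<T$, put $M_t=y_t$ if the link is the uplink, and $M_t=x_{t+1}+\frac1K\sum_ke_{t+1}^k$ if it is the downlink. Put $M_T=w_T$. In the downlink case, the deviations of the $e^k_{t+1}$ from their average are independent of that average, and we regard them as fresh randomness. In both cases $(M_t)$ is a Markov chain given the seed, and the oracle calls of round $t$ occur in the transition from $M_{t-1}$ to $M_t$. By \eqref{eq:power},
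\begin{equation}\label{eq:energy}
\sum_{t<T}\E\norm{M_t}^2\le2dTP .
\end{equation}

\mypara{Countable state spaces.} One coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$. So if $W$ is the norm of a standard Gaussian vector in $\R^3$, a uniform point of $[-W,W]$ is $\mathcal N(0,1)$. Also $\E W^{-1}=\sqrt{2/\pi}<1$. Let $U$ be uniform on $[0,1)$ and independent of $W$. Rounding any input to the nearest point of $2WK^{-1/2}(\mathbb Z+U)$ then adds exactly $\mathcal N(0,1/K)$ noise.

We generate the averaged noise of the chosen link in this way, with independent pairs $(W,U)$ for all coordinates and rounds. The law of the protocol is unchanged. Let $\omega$ consist of the seed and all these pairs. Given $\omega$, the chain is still Markov. For $t<T$ it takes values in a discrete set $\mathcal M_t(\omega)$ that does not depend on the instance, and
\begin{equation}\label{eq:count}
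\E\,\#\{m\in\mathcal M_t:\norm m\le\varrho\}\le(1+\varrho\sqrt K)^d .
\end{equation}
From now on $m$ denotes a state. Conditioning on $m$ in round $t$ means conditioning on $\omega$ and starting the chain from $M_{t-1}=m$.

\mypara{Hard instances.} Fix $\mu'\in(\mu,L)$ and $\varepsilon\in(0,1/2]$. Take a smooth $\varphi$ with $\varphi(x)=x$ on $[0,1]$, $\varphi=0$ on $[3,\infty)$ and $|\varphi'|\le1$. The map $\Phi(x)=\varphi(\norm x)x/\norm x$ is smooth on $\R^d$, and its Jacobian $\Phi'$ has operator norm at most $1$. Choose $\beta\in(0,1]$ so that $\mu'(I-\nabla^2\ip u\Phi)$ has all eigenvalues in $[\mu,L]$ whenever $\norm u\le\beta$. Set
\[
r=\sqrt{\cR}/(\varepsilon\beta),
\]
and suppose that $r\le1/2$. Take $J\ge(7r)^{-d}$ points $o_j\in[-\frac12,\frac12]^d$ at mutual distance at least $7r$. The balls $\cB_j$ of radius $3r$ around them are disjoint. In instance $(j,u)$, where $\norm u\le\beta$, every client has the loss
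\[
F_{j,u}(w)=\frac{\mu'}2\norm{w-o_j}^2-\mu'r^2\Big\langle u,\Phi\Big(\frac{w-o_j}r\Big)\Big\rangle ,
\]
whose minimizer is $o_j+ru$. The oracle returns $\nabla F_{j,u}(w)+\xi$. The noise $\xi$ has density $f$, with IID centered coordinates of variance $\delta^2/d$. They are Gaussian in this appendix and logistic in Appendix~\ref{app:3}. Assumption~\ref{as} holds.

We compare with a reference oracle that returns $\mu'w+\xi$, and write $\Pb_0$ for its law. Since $\norm{\nabla F_{j,u}(w)-\mu'w}\le\mu'\sqrt d$, the likelihood ratio of one round with respect to $\Pb_0$, started from any state, has second moment at most $C$ for Gaussian $f$. For logistic $f$ it is bounded by $C$, because $\log f$ is Lipschitz.

Let $\mathcal H_{t,j}$ be the event that some query of round $t$ lies in $\cB_j$. A round has $KE$ queries, so $\sum_j\Pb_0(\mathcal H_{t,j}\mid m)\le KE$. For any choice of parameters $u_j$, the probabilities $h_{t,j}(m)=\Pb_{j,u_j}(\mathcal H_{t,j}\mid m)$ therefore satisfy
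\begin{equation}\label{eq:hit}
\sum_jh_{t,j}(m)^2\le C\quad\text{(Gaussian $f$)},\qquad \sum_jh_{t,j}(m)\le C\quad\text{(logistic $f$)}.
\end{equation}
The first bound uses the Cauchy--Schwarz inequality.

\subsection{Lemmas and proofs}
For instance $(j,u)$, let $G$ be the projection of $(w_T-o_j)/r$ onto the unit ball. Let $G_t$ be its conditional expectation given $\omega$ and the history up to $M_t$, and let $\Delta_t=G_t-G_{t-1}$. By the Markov property, the martingale $G_t$ is a function of $(\omega,M_t)$. The score of round $t$ with respect to $u$ is
\[
S_t=\mu'r\sum\Phi'\big((w-o_j)/r\big)\nabla\log f(\xi),
\]
where the sum runs over the queries $w$ of the round and their noises $\xi$. Its terms are martingale differences, and they vanish for $w\notin\cB_j$.

\begin{lemma}\label{lem:score}
For each $j$ there is $u_j$ such that, under instance $(j,u_j)$,
\[
\sum_{t=1}^T\E\ip{\Delta_t}{S_t}\ge d(1-\varepsilon),\qquad \sum_{t=1}^T\E\norm{\Delta_t}^2\le\cR/r^2\le1 .
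\]
\end{lemma}
\begin{proof}
For all $\norm u\le\beta$ we have $\E_u\norm{G-u}^2\le\cR/r^2=\varepsilon^2\beta^2$. Orthogonality of martingale increments gives the second claim. Since $G$ is bounded and the oracle shifts are bounded and affine in $u$, we may differentiate the likelihood under the integral. So $u\mapsto\E_uG$ is $C^1$, and
\[
\operatorname{div}_u\E_uG=\sum_t\E_u\ip G{S_t}=\sum_t\E_u\ip{\Delta_t}{S_t}.
\]
On the sphere $\norm u=\beta$ we have $\norm{\E_uG-u}\le\varepsilon\beta$. By the divergence theorem, the average of $\operatorname{div}_u(\E_uG-u)$ over the ball is at least $-d\varepsilon$. Some $u_j$ attains at least the average.
\end{proof}

The next lemma says that a bounded martingale with few states can rarely move in many directions at once.

\begin{lemma}\label{lem:occ}
Let $(M_t)_{t=0}^T$ be a Markov chain, and let $G_t=G_t(M_t)$ be a martingale for its filtration, with values in the closed unit ball $\mathbb B\subset\R^d$ and increments $\Delta_t$. Let $k\in[d]$ and $D>0$, and let $\cA_t$ be finite sets of values of $M_{t-1}$. Suppose that for each $m\in\cA_t$ there is a $k$-dimensional subspace on which $\E[|\ip y{\Delta_t}|\mid m]\ge D\norm y$. Then, for every $\lambda>0$,
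\[
\sum_{t=1}^T\Pb(M_{t-1}\in\cA_t)\le\frac1\lambda+C_d\Big(\frac\lambda D\Big)^k\sum_{t=1}^T|\cA_t| .
\]
\end{lemma}
\begin{proof}
Define continuous functions $\phi_t$ on $\mathbb B$ and convex functions $\psi_t$ on $\R^d$ backward in time, by $\phi_T=0$ and
\begin{align*}
\psi_t(x)&=\max_{y\in\mathbb B}\{\ip yx-\phi_t(y)\},\\
\phi_{t-1}(y)&=\max\Big\{\phi_t(y),\ \max_{m\in\cA_t}\big(\ip y{G_{t-1}(m)}-\E[\psi_t(G_t)\mid m]+\lambda\big)\Big\}.
\end{align*}
Then
\[
\psi_{t-1}(G_{t-1}(m))\le\E[\psi_t(G_t)\mid m]-\lambda\one\{m\in\cA_t\}.
\]
For $m\in\cA_t$ this follows from the definition of $\phi_{t-1}$. For other $m$ it follows from $\psi_{t-1}\le\psi_t$ and Jensen's inequality. Moreover $\psi_T(G_T)\le1$ and $\psi_0\ge-\bar\phi_0$, where the bar denotes the average over $\mathbb B$. Summing over $t$ gives
\begin{equation}\label{eq:abp}
\lambda\sum_t\Pb(M_{t-1}\in\cA_t)\le1+\bar\phi_0 .
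\end{equation}

Fix $t$. For $y\in\mathbb B$ let $X_y=\psi_t(G_t)+\phi_t(y)-\ip y{G_t}\ge0$, and let $Y_m=\{y\in\mathbb B:\E[X_y\mid m]<\lambda\}$. The martingale property gives
\[
\phi_{t-1}(y)-\phi_t(y)\le\sum_{m\in\cA_t}\big(\lambda-\E[X_y\mid m]\big)_+\le\lambda\sum_{m\in\cA_t}\one\{y\in Y_m\}.
\]
For $y,y'\in Y_m$ we have $\ip{y'-y}{\Delta_t}=X_y-X_{y'}-\E[X_y-X_{y'}\mid m]$, and hence $\E[|\ip{y'-y}{\Delta_t}|\mid m]\le4\lambda$. So every slice of $Y_m$ parallel to the subspace of $m$ has diameter at most $4\lambda/D$. By Fubini's theorem, $\operatorname{vol}(Y_m)\le2^{d-k}(4\lambda/D)^k$. It follows that $\bar\phi_0\le C_d\lambda(\lambda/D)^k\sum_t|\cA_t|$, which we insert in \eqref{eq:abp}.
\end{proof}

\subsection{Proof of Theorem}
Suppose that $\liminf T\cR_T<\kappa<\infty$. Along a subsequence of horizons there are protocols with error at most $\cR=\kappa/T$. Then $r$ is a constant multiple of $T^{-1/2}$, so $r\le1/2$ for large $T$, and $J\ge cT^{d/2}$. If $b<d$, we can take $P=o(T^{1+(b+1)/d})$.

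\emph{Step 1: the contribution of $b$ directions.} Under instance $(j,u_j)$ define
\[
v_t(m)=\E[\norm{\Delta_t}^2\mid m],\qquad \Gamma_t(m)=\E[\Delta_tS_t^{\mathsf T}\mid m],\qquad \iota=dKE\mu'^2/\delta^2 .
\]
For a unit vector $x$, the Gaussian score satisfies $\E[\ip x{S_t}^2\mid m]\le\iota r^2h_{t,j}(m)$ and $\E[\ip x{S_t}^4\mid m]\le Cr^4$. Applying the Cauchy--Schwarz inequality to each row of $\Gamma_t$ gives
\begin{equation}\label{eq:frob}
\norm{\Gamma_t}_F^2\le\iota r^2h_{t,j}v_t,\qquad\text{and so}\qquad\sum_t\E\norm{\Gamma_t}_F^2\le\iota\kappa/T
\end{equation}
by Lemma~\ref{lem:score}. Let $\varsigma_t(m)$ be the $(b+1)$st largest singular value of $\Gamma_t(m)$, with $\varsigma_t=0$ if $b=d$. The trace is at most the sum of the singular values, so $\operatorname{tr}\Gamma_t\le\sqrt b\,\norm{\Gamma_t}_F+d\varsigma_t$. Lemma~\ref{lem:score} and \eqref{eq:frob} yield, for every $j$,
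\begin{equation}\label{eq:trace}
d(1-\varepsilon)\le\sqrt{b\iota\kappa}+d\sum_t\E\varsigma_t .
\end{equation}
For $b<d$ we show that the last sum is small for some $j$.

\emph{Step 2: some instance has few useful states.} Fix $\eta\in(0,1)$. Constants in Steps 2 and 3 may depend on $\eta$ and $\kappa$. With $\varsigma_t$ and $v_t$ computed under $(j,u_j)$, let
\[
\cA_{t,j}=\big\{m\in\mathcal M_{t-1}:\ \varsigma_t(m)\ge\eta/T,\ \ v_t(m)\le1/(\eta T),\ \ \norm m^2\le P/\eta\big\}.
\]
For $m\in\cA_{t,j}$, \eqref{eq:frob} gives $h_{t,j}(m)\ge\eta^3/(\iota r^2T)\ge c$. By \eqref{eq:hit}, each state belongs to $\cA_{t,j}$ for at most $C$ values of $j$. By \eqref{eq:count}, there is therefore a $j$ with
\begin{equation}\label{eq:few}
\E\sum_t|\cA_{t,j}|\le CTP^{d/2}/J=o\big(T^{1+(b+1)/2}\big).
\end{equation}
Fix this $j$.

\emph{Step 3: these states are rarely visited.} Let $m\in\cA_{t,j}$, and let $y$ be a unit vector in the span of the top $b+1$ left singular vectors of $\Gamma_t(m)$. Write $\norm\cdot_{L^x}$ for norms conditional on $m$. By H\"older's inequality and the fourth-moment bound,
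\[
\frac\eta T\le\norm{\Gamma_t^{\mathsf T}y}\le Cr\norm{\ip y{\Delta_t}}_{L^{4/3}}\le Cr\norm{\ip y{\Delta_t}}_{L^1}^{1/2}\,v_t^{1/4}.
\]
Thus $\norm{\ip y{\Delta_t}}_{L^1}\ge cT^{-1/2}$. Apply Lemma~\ref{lem:occ} given $\omega$, with $k=b+1$, $D=cT^{-1/2}$ and $\lambda=1/(\eta T)$. Averaging over $\omega$ and using \eqref{eq:few} gives $\sum_t\Pb(M_{t-1}\in\cA_{t,j})\le\eta T+o(T)$.

Markov's inequality, Lemma~\ref{lem:score} and \eqref{eq:energy} give $\sum_t\Pb(v_t>1/(\eta T))\le\eta T$ and $\sum_t\Pb(\norm{M_{t-1}}^2>P/\eta)\le2d\eta T$. So $\sum_t\Pb(\varsigma_t\ge\eta/T)\le(2d+2)\eta T+o(T)$. Since $\varsigma_t\le\norm{\Gamma_t}_F$, the Cauchy--Schwarz inequality and \eqref{eq:frob} show that
\[
\sum_t\E\varsigma_t\le\eta+\sqrt{\iota\kappa\big((2d+2)\eta+o(1)\big)} .
\]

\emph{Step 4: limits.} Letting $T\to\infty$ and then $\eta\to0$ in \eqref{eq:trace} gives $d(1-\varepsilon)\le\sqrt{b\iota\kappa}$. For $b=0$ this is a contradiction. For $b\ge1$, letting $\varepsilon\to0$ and $\mu'\to\mu$ gives $\kappa\ge d\delta^2/(b\mu^2KE)$. This proves \eqref{eq:conv}. When $K=N$ we have $\sigma_g^2=\delta^2/(NE)$, so \eqref{eq:conv} and Theorem~\ref{thm:1} together give \eqref{eq:stairs}. \hfill$\square$

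\section{Proof of Theorem~\ref{thm:3}}\label{app:3}
\subsection{Converse}
Use the construction of Appendix~\ref{app:2} on the weaker link, with $P=T^a$, $\varepsilon=1/2$ and logistic oracle noise. Then $\cR$ is a constant multiple of $r^2$, and we may assume $r\le1/2$. We prove one bound for each term of $\rho(a)$.

\emph{Carrying the model.} Under instance $(j,0)$, each of the events $w_T\in\cB_j$ and $\norm{M_{T-1}}^2\le8dP$ has probability at least $3/4$. The bounded likelihood ratio of the last round gives
\[
\frac12\le C\,\E\sum_{m\in\mathcal M_{T-1}:\,\norm m^2\le8dP}\Pb_0(w_T\in\cB_j\mid m).
\]
Summing over the disjoint balls and using \eqref{eq:count} yields $J\le CP^{d/2}$. Hence $\cR\ge c/P=cT^{-a}$.

\emph{Improving the model.} The logistic score is bounded, so $\norm{S_t}\le Cr\one_{\mathcal H_{t,j}}$. Under $(j,u_j)$, Lemma~\ref{lem:score} therefore gives, for some $c_1>0$,
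\begin{equation}\label{eq:move}
\frac{c_1}r\le\sum_t\E\big[\norm{\Delta_t}\one_{\mathcal H_{t,j}}\big]\le\sqrt T .
\end{equation}
Put $\varrho=2r\sqrt{2dTP}/c_1$, which is at least $1$ by \eqref{eq:move}. By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the events $\norm{M_{t-1}}>\varrho$ contribute at most $\sqrt{2dTP}/\varrho=c_1/(2r)$ to the sum in \eqref{eq:move}.

Condition on $\omega$. Let $\pi_t(m)$ be the probability that $M_{t-1}=m$, let $\ell_t(m)=\E[\norm{\Delta_t}\mid m]$, and let $v_t(m)=\E[\norm{\Delta_t}^2\mid m]$. We claim that
\begin{equation}\label{eq:two}
\sum_{t,m}\pi_tv_t\le1,\qquad\sum_{t,m}\pi_t^2\ell_t\le2 .
\end{equation}
The first bound holds because $\norm G\le1$. For the second, run an independent copy of the chain, marked by primes. The process $\norm{G_t-G'_t}$ is a submartingale with values in $[0,2]$. When both chains are at $m$, which has probability $\pi_t(m)^2$, its expected increment is $\E[\norm{\Delta_t-\Delta_t'}\mid m]\ge\ell_t(m)$, by Jensen's inequality. This proves \eqref{eq:two}.

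The quantity $\E[\norm{\Delta_t}\one_{\mathcal H_{t,j}}\mid m]$ is at most $\ell_t$ and at most $(v_th_{t,j})^{1/2}$, so it is at most $(\ell_tv_th_{t,j})^{1/3}$. Let $\sum'$ run over $t$ and over the states with $\norm m\le\varrho$. By H\"older's inequality, \eqref{eq:two} and Jensen's inequality,
\[
\frac{c_1}{2r}\le\E\sum\nolimits'(\pi_t^2\ell_t)^{1/3}(\pi_tv_t)^{1/3}h_{t,j}^{1/3}\le\Big(2\,\E\sum\nolimits'h_{t,j}\Big)^{1/3}.
\]
Cube this inequality and sum over $j$. By \eqref{eq:hit} and \eqref{eq:count},
\[
r^{-d-3}\le CT\varrho^d\le CT(r^2TP)^{d/2}.
\]
Therefore $\cR\ge c\,(T^{d+2}P^d)^{-1/(2d+3)}=c\,T^{-(d+2+ad)/(2d+3)}$.

\subsection{Achievability}
Fix a rational $x\in(0,\rho(a))$. Use Design II with $p/(p+s)=x$. The noise is Gaussian, so we may take $q=2p+s+3$, and then $V_i\le Ci$.

There are at most $CA^d$ idle labels. Each slot has at most $C(A^d/m_i+A^{d-1})\ln(i+1)$ active labels. Lemma~\ref{lem:pack} places the two families in cubes of radii
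\[
Q_0\le Ci^3A,\qquad Q_1\le Ci^3\big(A^{1+1/d}m_i^{-1/d}+A\big).
\]
Translate the active codebook by $Q_0+Q_1+3A+2V+1$ along the first axis. Since $\cC_V\subseteq[-V,V]^d$, all decoding regions are then disjoint.

The shift $U_i$ is uniform and independent of $w^{(i)}$. In any given round, the probability that some node uses an active label is thus at most $1/m_i+i^{-p-3}$. As $A^2=i^{p+8}$, the expected power on each link is at most
\[
Ci^6\Big(A^2+A^{2+2/d}m_i^{-1-2/d}+A^4i^{-p-3}\Big)\le Ci^{22}\Big(i^p+i^{\,p(1+1/d)-s(1+2/d)}\Big).
\]
Rounds of epoch $i$ satisfy $ci^{p+s+1}\le t\le Ci^{p+s+1}$. Let $p,s\to\infty$ with $x$ fixed. The exponent of this power bound in $t$ tends to
\[
\max\Big\{x,\ \frac{(2d+3)x-(d+2)}d\Big\},
\]
which is less than $a$ because $x<\rho(a)$. So \eqref{eq:power} holds for suitable $p$, $s$ and $i_0$.

In a good epoch, $w_T\in\{w^{(i)},w^{(i+1)}\}$. Lemma~\ref{lem:epoch} gives
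\[
\E\norm{w_T-w^*}^2\le D_i+D_{i+1}+4di^{-p-3}\le Ci^{-p-1}\le CT^{-x}.
\]
Since $x$ can be taken arbitrarily close to $\rho(a)$, the theorem follows. \hfill$\square$

\end{document}
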